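# On Random Projections for Dimension-Free Testing of Noise-Stable Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which concept classes can be tested with a number of queries that does not grow with the dimension? The corresponding question has been answered for dense graphs and for affine-invariant properties, but the classes of learning theory have mostly been treated one at a time. We answer it for all noise-stable classes on the uniform hypercube that are invariant under renaming and negating variables. Such a class is testable if and only if approximate membership depends only on a limiting link function of polynomial features. In that case its optimal agnostic error can also be estimated with a dimension-free number of queries, by randomly identifying variables. Up to distance zero, the class is testable with one-sided error if and only if it is closed under projections. The results cover every projection-closed class of sublinear average sensitivity, including every fixed neural architecture with tame activations and unrestricted weights. The query bounds come from compactness and are not explicit.

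## 1 Introduction

Property testing is the decision counterpart of learning. It asks whether a concept class fits an unknown function, without asking for the fit itself (Goldreich et al., 1998). Its tolerant version asks how well the class fits (Parnas et al., 2006), which is the information needed to choose between models. The description of a good hypothesis grows with the number of variables, yet both questions can sometimes be answered at a cost independent of that number. This paper determines when that happens for noise-stable classes.

Formally, let $X$ be uniform on $\{\pm1\}^{\mathbb N}$, and consider functions that depend on finitely many coordinates. A *class* $\mathcal C$ is a nonempty set of $\{\pm1\}$-valued functions that is invariant under permuting and negating variables. For $f$ with values in $[-1,1]$, put
$$
\operatorname{dist}(f,\mathcal C)=\inf_{g\in\mathcal C}\tfrac12\,\mathbb E|f(X)-g(X)|. \tag{1}
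$$
If $f(x)=\mathbb E[Y\mid X=x]$ for a label $Y\in\{\pm1\}$, this is the optimal classification error of $\mathcal C$.

The class is *testable* if, for every $\varepsilon>0$, there is a $q$ with the following property. In every dimension $d$, some randomized adaptive algorithm makes at most $q$ queries to $f:\{\pm1\}^d\to\{\pm1\}$, accepts if $f\in\mathcal C$, and rejects if $\operatorname{dist}(f,\mathcal C)>\varepsilon$, each with probability at least $2/3$. The tester is *one-sided* if it always accepts members of $\mathcal C$. The class is *estimable* if (1) can be approximated within $\varepsilon$, with the same confidence, from a dimension-free number of queries.

Two settings have a general theory. For dense graphs, testability is characterized by regularity (Alon et al., 2009; Lovász and Szegedy, 2010), it implies estimability (Fischer and Newman, 2007), and hereditary properties have one-sided testers (Alon and Shapira, 2008). Parallel results hold for affine-invariant properties over finite fields (Bhattacharyya et al., 2013; Hatami and Lovett, 2013; Yoshida, 2014). Concept classes typically have much less symmetry, and a comparable theory has been missing; see Sudan (2010) for the role of invariance.

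The available testers use particular structure. Diakonikolas et al. (2007) require members of the class to be close to juntas. Matulef et al. (2010) test halfspaces through identities for their Fourier coefficients. De et al. (2021) estimate distances in Gaussian space for smooth functions of a few linear forms. Blais and Yoshida (2019) do give a characterization, but for testers that only receive random examples. Without any invariance, testability does not imply estimability (Fischer and Fortnow, 2006).

We study the *noise-stable* classes (Benjamini et al., 1999), whose members are uniformly approximable by polynomials of bounded degree. Polynomial regression learns these classes agnostically in polynomial time at every fixed accuracy (Kalai et al., 2008). We represent the low-degree part of an arbitrary function by a *link* applied to polynomial features that behave like independent signs and Gaussians. For stable functions, a bounded number of queries reveals nothing about the features beyond their types. Conversely, a random identification of variables changes the features and retains the link. Testability therefore amounts to the freedom to replace one system of features by another. A Gaussian interpolation argument shows that closure under projections supplies this freedom.

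**Table 1.** Scope of dimension-free query results for functions.

| Work | Classes | Covers halfspaces | Estimates distance | Characterizes testability |
|---|---|:-:|:-:|:-:|
| Diakonikolas et al. (2007) | close to juntas | ✗ | ✗ | ✗ |
| Matulef et al. (2010) | halfspaces | ✓ | ✗ | ✗ |
| De et al. (2021) | few linear forms, Gaussian inputs | ✓ | ✓ | ✗ |
| Hatami and Lovett (2013); Yoshida (2014) | affine-invariant | ✗ | ✓ | ✓ |
| This paper | noise-stable | ✓ | ✓ | ✓ |

We make three contributions. First, we characterize the testable noise-stable classes and show that a single nonadaptive procedure estimates the distance to each of them. Second, we prove that every projection-closed class of sublinear average sensitivity is estimable, and that closure under projections characterizes one-sided testability among stable classes. Third, we verify these conditions for all classifiers definable in an o-minimal structure from boundedly many polynomial features. Table 1 compares the scope of these results with earlier work. The earlier testers have explicit query bounds, which our argument does not provide.

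Section 2 collects the background. Section 3 introduces links and states the main theorems. Section 4 works through an example, and Section 5 gives the general analysis. Section 6 treats definable classifiers, and Section 7 concludes. The proofs are in the Supplementary Material that follows.

## 2 Preliminaries

### 2.1 Noise-stable classes

Every function has an expansion $u=\sum_S\hat u(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. We write $u^{=k}$, $u^{\le k}$ and $u^{>k}$ for the parts of the indicated degrees. The function $u$ is *homogeneous of degree $k$* if $u=u^{=k}$. Its influences are $\operatorname{Inf}_i(u)=\sum_{S\ni i}\hat u(S)^2$, and their sum $\operatorname{Inf}(u)$ is its average sensitivity. We use hypercontractivity in the form
$$
\|u\|_{L^p}\le(p-1)^{k/2}\|u\|_{L^2},\qquad p\ge2,\quad \deg u\le k; \tag{2}
$$
see O'Donnell (2014, Chapter 9).

**Definition 1 (Stable class).** A class $\mathcal C$ is *noise-stable*, or *stable*, if $\sup_{g\in\mathcal C}\|g^{>D}\|_{L^2}\to0$ as $D\to\infty$.

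### 2.2 Regular polynomials

**Definition 2 (Regular sequence).** An $L^2$-bounded sequence $u_n$ of homogeneous polynomials of degree $k\ge1$ is *regular* if
$$
\max_i\operatorname{Inf}_i(u_n)\to0\qquad\text{and}\qquad\sup_{v,w}|\mathbb E[u_nvw]|\to0.
$$
The supremum is over homogeneous $v,w$ of unit norm whose degrees are positive and add up to $k$.

The second condition is void for $k=1$. For $k\ge2$ it implies the first, as one sees by taking $v=x_i$. It is the sequential form of the eigenregularity of De and Servedio (2014).

### 2.3 Random projections

A *substitution* $\sigma=(h,s)$ into $[m]$ consists of a map $h:\mathbb N\to[m]$ and signs $s_i$. It acts on $a\in\{\pm1\}^m$ by $(\sigma a)_i=s_ia_{h(i)}$. The function $f\circ\sigma$ is a *projection* of $f$. A class is *projection-closed* if it contains all projections of its members.

For a probability vector $\pi$ on $[m]$, a *$\pi$-random* substitution has independent uniform signs and independent values $h(i)\sim\pi$. We call it *uniform* when $\pi$ is uniform. For each fixed $a$, the point $\sigma a$ has the law of $X$.

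Let $\mathcal C_m$ be the set of members of $\mathcal C$ that depend only on the first $m$ variables, and put $I_{\mathcal C}(m)=\max_{g\in\mathcal C_m}\operatorname{Inf}(g)$. The first assertion below is the argument of Peres (2004).

**Lemma 1.** *Suppose that $\mathcal C$ is projection-closed. Then $\mathcal C$ is stable if and only if $I_{\mathcal C}(m)=o(m)$. Moreover, if $f$ depends only on the first $d\ge1$ variables, then the infimum in (1) is attained in $\mathcal C_d$.*

Thus, for projection-closed classes, it is immaterial that (1) lets $g$ use variables on which $f$ does not depend.

### 2.4 Notations

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product for functions, and the Frobenius ones for tensors. A function is *Boolean* if its values are $\pm1$, and $\operatorname{sign}(0)=1$. For each $i$ we write $u=E_iu+x_iD_iu$, where $E_iu$ and $D_iu$ do not depend on $x_i$. A polynomial on an infinite product space involves finitely many coordinates. In a sequence $(f_n)$, the number of relevant variables may grow arbitrarily fast.

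## 3 Methodology

### 3.1 The projection estimator and links

We use the same estimator for every class. Draw a uniform substitution $\sigma$ into $[m]$, query $f$ at the $2^m$ points $\sigma a$, and report
$$
\operatorname{dist}(f\circ\sigma,\mathcal C). \tag{3}
$$
If queries return noisy labels, each query is repeated and the answers are averaged. Random partitions of the variables go back to junta testing (Fischer et al., 2004), and Ghazi et al. (2018) use a Gaussian counterpart to reduce the dimension of polynomials.

For a projection-closed class, the expectation of (3) is at most $\operatorname{dist}(f,\mathcal C)$. The reverse comparison is harder, because the best fit to $f\circ\sigma$ may depend on $\sigma$ in an arbitrary way. We therefore look for an object that $f$ shares with its projections.

**Definition 3 (Feature system).** Let $L$ be a countable, possibly empty, index set. Assign to each $\ell\in L$ a *type*, which is either "bit" or an integer $k\ge1$. A *feature system* is a sequence $R_n=(R_{n,\ell})_{\ell\in L}$ such that

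- (i) if $\ell$ is a bit, each $R_{n,\ell}$ is a variable or its negation;
- (ii) if $\ell$ has type $k$, then $(R_{n,\ell})_n$ is regular of degree $k$;
- (iii) $\langle R_{n,\ell},R_{n,\ell'}\rangle\to\mathbf 1(\ell=\ell')$ for all $\ell,\ell'\in L$.

Let $\nu$ be the product measure on $\mathbb R^L$ whose factors are uniform signs for bits and standard Gaussians otherwise. Lemma 2 below shows that $R_n(X)$ converges to $\nu$, with all moments.

**Definition 4 (Link).** A sequence of $[-1,1]$-valued functions $f_n$ has *link* $F\in L^2(\nu)$ with respect to $R$ if
$$
\limsup_{n\to\infty}\big\|(f_n-P(R_n))^{\le D}\big\|\le\|F-P\| \tag{4}
$$
for every polynomial $P$ and every $D$. Two sequences *have the same link* if one function $F$ serves for both, with respect to two feature systems that have the same index set and types.

Polynomials are dense in $L^2(\nu)$, and $\|P(R_n)\|\to\|P\|$. It is therefore enough to check (4) along one sequence of polynomials converging to $F$. In particular, a link remains a link when the system is enlarged.

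**Proposition 1.** *Let $f_n$ take values in $[-1,1]$, and let $R$ be a feature system. Then, along a subsequence, $R$ can be enlarged to a feature system with respect to which $(f_n)$ has a link.*

Decompositions of polynomials into nearly independent factors are due to Kane (2017), De and Servedio (2014), and Herry et al. (2024). We need a version that extends a prescribed system, and prove it with an ultraproduct, in the manner of Erman et al. (2019).

### 3.2 Validity of the estimator

Call $\mathcal C$ *link-closed* if $\operatorname{dist}(f_n,\mathcal C)\to0$ whenever a Boolean sequence $(f_n)$ has the same link as a sequence of members of $\mathcal C$. Our first theorem identifies this condition with testability.

**Theorem 1.** *Assume that $\mathcal C$ is a stable class. Then the following are equivalent.*

- *(a) $\mathcal C$ is testable.*
- *(b) $\mathcal C$ is link-closed.*
- *(c) For every $\varepsilon>0$, with $\sigma$ a uniform substitution into $[m]$,*
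$$
\lim_{m\to\infty}\ \sup_f\ \mathbb P\big(|\operatorname{dist}(f\circ\sigma,\mathcal C)-\operatorname{dist}(f,\mathcal C)|>\varepsilon\big)=0,
$$
*where the supremum is over all $[-1,1]$-valued functions of any number of variables.*
- *(d) $\mathcal C$ is estimable.*

The tester in (a) may be adaptive, may err on both sides, and may differ arbitrarily between dimensions. Its existence alone forces the estimator (3) to work. The input $f$ in (c) need not be stable. The next theorem gives conditions that can be checked without reference to links.

**Theorem 2.** *Assume that*

- *(i) $\mathcal C$ is projection-closed;*
- *(ii) $I_{\mathcal C}(m)=o(m)$.*

*Then (a)–(d) hold. Moreover, for every $\varepsilon>0$ there is an $m$ such that accepting exactly when $f\circ\sigma\in\mathcal C$ is a one-sided tester in every dimension.*

Condition (i) combines negation and identification of variables, and both are needed. Monotone functions are closed under identification, and unate functions under negation. Both families have average sensitivity at most $\sqrt m$, and testing either requires polynomially many queries in the dimension (Chen et al., 2017).

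Theorem 2 requires no parametrization of the class. For example, fix $t\ge2$ and consider the *$t$-asummable* functions of threshold logic. For these, no $j\le t$ positive points have the same sum as $j$ negative points, with repetitions allowed. The class is projection-closed because $a\mapsto\sigma a$ is linear. Its members are unate, so (ii) holds. Conditions (i) and (ii) are also preserved by fixed Boolean combinations of classes.

For one-sided testing, closure under projections is necessary as well.

**Theorem 3.** *Assume that*

- *(i) $\mathcal C$ is a stable class;*
- *(ii) every Boolean function at distance zero from $\mathcal C$ belongs to $\mathcal C$.*

*Then $\mathcal C$ is testable with one-sided error if and only if it is projection-closed.*

## 4 An illustrative example

### 4.1 Closed forms of links

Suppose that $\psi$ takes values in $[-1,1]$, depends on finitely many features, and is continuous $\nu$-almost everywhere. Lemma 2 gives $\|\psi(R_n)-P(R_n)\|\to\|\psi-P\|$, so $\psi(R_n)$ has link $\psi$. For instance, put
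$$
u_n=n^{-1/2}\sum_{i\le n}x_i,\qquad v_n=n^{-1/2}\sum_{i\le n}x_{2i-1}x_{2i}.
$$
Then $(x_1,u_n,v_n)$ is a feature system with types bit, 1 and 2. The sequence $\operatorname{sign}(x_1+u_n^2+v_n)$ has link $\operatorname{sign}(z_0+z_1^2+z_2)$. The link separates the two quadratic terms: one is a function of a linear feature, while the other is a feature in its own right. At the opposite extreme, the parity of $n$ variables has link zero.

### 4.2 Majorities and halfspaces

Let $\mathcal M$ consist of the majorities of an odd number of distinct, possibly negated, variables. It is stable, being contained in the class of halfspaces, which is projection-closed and has average sensitivity at most $\sqrt m$.

**Proposition 2.** *Let $f_n=\operatorname{sign}\big(\sum_{i\le n}x_i+2\sum_{n<i\le2n}x_i\big)$. Then $\liminf_n\operatorname{dist}(f_n,\mathcal M)>0.1$.*

Both $(f_n)$ and the majorities of $2n+1$ variables have link $\operatorname{sign}(z)$, with one feature of type 1. By Theorem 1, $\mathcal M$ is not testable. This agrees with the lower bound of Matulef et al. (2009) for halfspaces with weights $\pm1$.

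Closing $\mathcal M$ under projections removes the obstruction. A random projection of a very large majority onto $d$ variables is distributed almost as $\operatorname{sign}(\gamma^\top a)$, with $\gamma\sim N(0,I_d)$. Hence this function belongs to the enlarged class for almost every $\gamma$. Adding a little Gaussian noise to any prescribed weight vector therefore produces a member of the class. The next section extends this observation to all links and all degrees.

## 5 Error analysis for general classes

### 5.1 Limiting behavior of projections

Fix $m$ and a probability vector $\pi$ on $[m]$, and let $\rho(a,a')=\sum_c\pi_ca_ca'_c$. Define independent random functions $Z_\ell$ on $\{\pm1\}^m$ as follows.

- For a bit, $Z_\ell(a)=sa_c$, with a uniform sign $s$ and an independent $c\sim\pi$.
- For type $k$, $Z_\ell$ is centered Gaussian with covariance $\rho(a,a')^k$.

For each $a$, the vector $Z(a)=(Z_\ell(a))_{\ell\in L}$ has law $\nu$.

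**Lemma 2.** *Assume that*

- *(i) $R$ is a feature system;*
- *(ii) $\sigma_n$ is a $\pi_n$-random substitution into a fixed $[m]$, and $\pi_n\to\pi$.*

*Then any finitely many of the functions $R_{n,\ell}\circ\sigma_n$ converge jointly in distribution to the corresponding $Z_\ell$. In particular, any finitely many coordinates of $R_n(X)$ converge to the corresponding marginal of $\nu$, in distribution and with all moments.*

Lemma 2 is a variant of the central limit theorems for multilinear forms of de Jong (1990) and Nourdin et al. (2010). Its limit depends on the features only through their types. The next lemma passes from features to Boolean functions.

**Lemma 3.** *Assume that*

- *(i) a Boolean sequence $(g_n)$ has link $\Gamma$ with respect to $R$;*
- *(ii) either $\|\Gamma\|=1$, or all $g_n$ belong to one stable class.*

*Then $\Gamma$ is $\{\pm1\}$-valued almost everywhere, and*

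- *(a) $\|g_n-P(R_n)\|\to\|\Gamma-P\|$ for every polynomial $P$;*
- *(b) $\langle f_n,g_n\rangle\to\langle F,\Gamma\rangle$ whenever $(f_n)$ has link $F$ with respect to $R$;*
- *(c) for $\sigma_n$ as in Lemma 2, $g_n\circ\sigma_n$ converges in distribution to $a\mapsto\Gamma(Z(a))$.*

*Conversely, for any feature system, every measurable $\{\pm1\}$-valued $\Gamma$ is the link of a Boolean sequence.*

### 5.2 Preservation and realization of links

Lemma 3 concerns a fixed number of variables after projection. When that number grows, however slowly, the whole link is retained.

**Proposition 3.** *Assume that*

- *(i) $(f_n)$ has a link;*
- *(ii) $m_n\to\infty$.*

*Then there are sets $\Sigma_n$ of substitutions into $[m_n]$, with uniform probability tending to one, such that $(f_n\circ\sigma_n)$ has the same link as $(f_n)$ for every choice of $\sigma_n\in\Sigma_n$.*

It remains to realize a link inside the class using prescribed features.

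**Proposition 4.** *Every stable projection-closed class is link-closed.*

The proof interpolates between the prescribed features and the random functions $Z_\ell$. The interpolated functions have a law that is absolutely continuous with respect to that of $Z$, which guarantees membership in the class. Their values at one random point have a law close to $\nu$ in total variation, which guarantees accuracy. This step corresponds to the flexibility of hereditary graph properties in Lovász and Szegedy (2010). An algebraic relative is the universality of high-rank polynomials (Kazhdan and Ziegler, 2020).

## 6 Beyond threshold functions

A network with a fixed architecture computes boundedly many linear or polynomial features and then applies a nonlinear rule. Without a bound on the weights, that rule has no uniform margin or Lipschitz constant. Theorem 2 needs neither.

Fix an o-minimal expansion of the real field (van den Dries, 1998). The main example is the real exponential field (Wilkie, 1996), in which the ReLU, sigmoid, tanh and softmax functions are definable. For a definable set $A\subseteq\mathbb R^r$ and integers $k_1,\dots,k_r\ge0$, let
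$$
\mathcal C(A;k_1,\dots,k_r)=\big\{x\mapsto2\cdot\mathbf 1\big((p_1(x),\dots,p_r(x))\in A\big)-1:\ \deg p_j\le k_j\big\}.
$$
A feature with $k_j=0$ is a free real parameter, such as a weight in a later layer. The class is projection-closed, since substitution does not increase degrees.

**Proposition 5.** *Every class $\mathcal C=\mathcal C(A;k_1,\dots,k_r)$ satisfies $I_{\mathcal C}(m)=o(m)$.*

The proof combines cell decomposition with the recursion for polynomial thresholds of Diakonikolas et al. (2014) and Harsha et al. (2014). Theorem 2 now gives the following.

**Corollary 1.** *Every class $\mathcal C(A;k_1,\dots,k_r)$, and every projection-closed subclass of it, is estimable and is testable with one-sided error.*

In particular, fix the hidden widths and the definable activations of a neural classifier. Its optimal error over all real weights can be estimated within $\varepsilon$ from a number of queries independent of the input dimension. Polynomial threshold functions and their fixed Boolean combinations are semialgebraic special cases.

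## 7 Conclusion

For noise-stable classes, dimension-free testing, dimension-free estimation of the optimal error, and link-closedness are equivalent. Closure under projections characterizes one-sided testing, and one estimator works in all cases.

Two questions remain. Our proof gives no explicit dependence of $m$ on $\varepsilon$, and rates for broad families such as those of Section 6 would be valuable. Links also discard high-degree structure, so the argument does not decide whether every projection-closed class is testable. A positive answer would have to include the higher-order Fourier analysis of affine-invariant properties.

# Supplementary Material

## A Proofs of the structural results

### A.1 Proof of Lemma 1

Let $g\in\mathcal C$, let $m\ge2$, and let $\sigma$ be uniform into $[m]$. Flipping $a_c$ flips each coordinate of $\sigma a$ independently with probability $1/m$. Hence
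$$
I_{\mathcal C}(m)\ge\mathbb E\operatorname{Inf}(g\circ\sigma)=\frac m2\sum_S\hat g(S)^2\big\{1-(1-2/m)^{|S|}\big\}\ge\frac m3\|g^{>m}\|^2 .
$$
Conversely, $\operatorname{Inf}(g)\le D+m\|g^{>D}\|^2$ for $g\in\mathcal C_m$. This proves the equivalence.

For the last assertion, replace each variable $x_i$ of $g$ with $i>d$ by $s_ix_1$, using independent uniform signs. The result belongs to the finite set $\mathcal C_d$, and its expected distance from $f$ equals that of $g$. ∎

### A.2 Proof of Lemma 2

*Tensors.* Write a homogeneous $u$ of degree $k$ as
$$
u=(k!)^{-1/2}\sum_{i_1,\dots,i_k}T_{i_1\dots i_k}x_{i_1}\cdots x_{i_k},
$$
where $T$ is symmetric and vanishes when two indices coincide. Then $\|T\|=\|u\|$ and $\operatorname{Inf}_i(u)=k\|T(i,\cdot)\|^2$. For $0<j<k$, let $M_j$ be $T$ viewed as a matrix with $j$ row indices.

If $v,w$ have degrees $j,k-j$ and tensors $V,W$, then $\langle u,vw\rangle=\binom kj^{1/2}\langle T,V\otimes W\rangle$. Singular vectors of $M_j$ with nonzero singular value are symmetric and vanish on diagonals. Thus the second condition of Definition 2 says exactly that $\|M_j\|_{\rm op}\to0$ for all $0<j<k$.

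*Contractions.* Take a fixed number of such tensors $T_1,\dots,T_b$, depending on $n$ and bounded in norm. Call their index positions *legs*. Let $\mathcal Q$ be a partition of the legs into blocks of size at least two. Define $N(\mathcal Q)$ as the sum of $\prod_tT_t$ over all index assignments that are constant on blocks.

If a block contains two legs of one tensor, then $N(\mathcal Q)=0$. Otherwise we can bound the sum one index at a time, using $\sum_i\prod_t|y_t(i)|\le\prod_t\|y_t\|$ for products of at least two vectors. This gives $|N(\mathcal Q)|\le\prod_t\|T_t\|$. The same bound holds for arbitrary tensors, provided that no block meets a tensor twice. It has two refinements.

1. Suppose that the influences tend to zero and some block has at least three legs. Sum its index last, and bound one factor by $\max_i\|T_t(i,\cdot)\|$. This gives $N(\mathcal Q)\to0$.
2. Suppose that the sequences are regular and $\mathcal Q$ is a pairing. Suppose also that $T_t$ and $T_{t'}$ share exactly $j\ge1$ blocks, where $j$ is less than the order of $T_t$. Summing over those blocks merges the two into a tensor of norm at most $\|M_j(T_t)\|_{\rm op}\|T_{t'}\|\to0$. The general bound then gives $N(\mathcal Q)\to0$.

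*Moments.* Let $u_1,\dots,u_b$ be features that are not bits, with repetitions allowed and degrees $k_1,\dots,k_b$. Let $a^1,\dots,a^b\in\{\pm1\}^m$, and expand $\mathbb E\prod_tu_t(\sigma_na^t)$. The expectation of a monomial depends only on the partition $\mathcal Q$ of the legs by equal indices. It is bounded by one and vanishes unless all blocks are even. For a pairing, it equals the product $w_n(\mathcal Q)$, over paired legs, of $\sum_c\pi_{n,c}a^t_ca^{t'}_c$.

By inclusion–exclusion, the sum over assignments with exact pattern $\mathcal Q$ is $N(\mathcal Q)$ plus a fixed linear combination of terms $N(\mathcal Q')$ with $\mathcal Q'$ strictly coarser. The first refinement therefore gives
$$
\mathbb E\prod_tu_t(\sigma_na^t)=\prod_t(k_t!)^{-1/2}\sum_{\text{pairings }\mathcal Q}w_n(\mathcal Q)N(\mathcal Q)+o(1). \tag{5}
$$
By the second refinement, only pairings that match each tensor entirely with one other tensor contribute in the limit. Two tensors of order $k$ can be matched in $k!$ ways, so a matched pair contributes $\langle u_t,u_{t'}\rangle\rho(a^t,a^{t'})^k+o(1)$. The limit of (5) is thus Wick's formula for the $Z_\ell$, and the method of moments applies.

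Finally, consider finitely many bits as well. For large $n$ they use distinct variables. Delete from the other features all monomials containing those variables. This changes them by $o(1)$ in norm and makes their projections independent of the projected bits. The projected bits have the stated limit. The assertion about $R_n(X)$ follows by evaluating at one point $a$ and using (2) for uniform integrability. ∎

We also need a converse.

**Lemma A.1.** *Let $u_n$ be homogeneous of degree $k$, with $\|u_n\|\to1$, $\mathbb Eu_n^4\to3$ and $\max_i\operatorname{Inf}_i(u_n)\to0$. Then $(u_n)$ is regular.*

*Proof.* We may assume $k\ge2$. Identity (5) used only bounded norms and vanishing influences. Apply it with four copies of $u_n$ at a single point. By Wick's formula, its main term is the fourth moment of $u_n$ at independent standard Gaussian inputs, which therefore tends to 3.

The theorem of Nualart and Peccati (2005) states that, for a sequence in a fixed Wiener chaos with variance tending to one, the fourth moment tends to 3 if and only if all nontrivial contractions of the kernel with itself tend to zero in norm. Up to a constant, these contractions are the matrices $M_jM_j^\top$. Since $\|M_j\|_{\rm op}^2\le\|M_jM_j^\top\|$, the sequence is regular. ∎

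### A.3 Proof of Lemma 3

Suppose that $(f_n)$ has link $F$, and let $Q$ be a polynomial. The functions $Q(R_n)$ have bounded degree, so (4) gives
$$
\limsup_n|\langle f_n-P(R_n),Q(R_n)\rangle|\le\|F-P\|\,\|Q\|.
$$
Letting $P\to F$ and using Lemma 2, we obtain
$$
\langle f_n,Q(R_n)\rangle\to\langle F,Q\rangle. \tag{6}
$$
In particular, every link has norm at most one. If the $g_n$ belong to a stable class, then (4) with $P=0$ and $D\to\infty$ gives $\|\Gamma\|\ge1$. Thus $\|\Gamma\|=1$ under either alternative in (ii).

Expanding the square and applying (6) proves (a). Also,
$$
\big\||P|-1\big\|=\lim_n\big\||P(R_n)|-1\big\|\le\|\Gamma-P\|,
$$
so $|\Gamma|=1$ almost everywhere. Assertion (b) follows from (a) and (6) by approximating $\Gamma$ with polynomials.

For (c), Lemma 2 shows that $P(R_n)\circ\sigma_n$ converges in distribution to $P(Z(\cdot))$. At each of the $2^m$ points, replacing $g_n$ by $P(R_n)$ incurs an $L^2$ error tending to $\|\Gamma-P\|$. Replacing $\Gamma(Z(a))$ by $P(Z(a))$ incurs exactly that error. Let $P\to\Gamma$.

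For the converse, take polynomials $P_t\to\Gamma$. If $t(n)\to\infty$ slowly enough, then $\||P_{t(n)}(R_n)|-1\|\to0$, and $\|P_{t(n)}(R_n)-P_j(R_n)\|\to\|\Gamma-P_j\|$ for each $j$. The sequence $\operatorname{sign}P_{t(n)}(R_n)$ therefore has link $\Gamma$. ∎

### A.4 Proof of Proposition 1

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. Any countable collection of limits along $\mathcal U$ holds simultaneously along some subsequence. In particular, Lemma 2 is valid for limits along $\mathcal U$.

Let $\mathcal H_k$ be the space of bounded sequences of homogeneous polynomials of degree $k$, with inner product $\lim_{\mathcal U}\langle u_n,v_n\rangle$, modulo null sequences. It is the ultrapower of an inner product space, and hence a Hilbert space. Put $\mathcal H=\bigoplus_{k\ge0}\mathcal H_k$, and write $\mathcal H_{\le k}$ for the partial sums. By (2), multiplication $\mathcal H_{\le j}\times\mathcal H_{\le k}\to\mathcal H_{\le j+k}$ is well defined and continuous.

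Let $\mathcal D_1$ be the closed span of the sequences of variables $(x_{i(n)})$. Any two of these are equal or orthogonal in $\mathcal H_1$, so they form an orthonormal basis of $\mathcal D_1$. Adjust signs so that this basis contains the bits of $R$. For $k\ge2$, let $\mathcal D_k$ be the closed span of the elements $(vw)^{=k}$, where $v\in\mathcal H_j$, $w\in\mathcal H_{k-j}$ and $0<j<k$.

By Definition 2, the orthogonal complement of $\mathcal D_k$ in $\mathcal H_k$ consists exactly of the sequences that are regular along $\mathcal U$. For each $k\ge1$, extend the type-$k$ features of $R$ to an orthonormal basis of this complement. Call all the chosen basis elements *generators*, and fix representing sequences for them, keeping those of $R$. Give each generator a weight equal to its degree.

We claim that polynomials in the generators of weighted degree at most $k$ are dense in $\mathcal H_{\le k}$. This is clear for $k=0$. Assume it below $k$. By continuity of multiplication, the closure at level $k$ contains each product $vw$ above. It contains $\mathcal H_{\le k-1}$, so it also contains $(vw)^{=k}$. It therefore contains $\mathcal D_k$; for $k=1$ this holds by the choice of bits. Since it contains a basis of the complement of $\mathcal D_k$, the claim follows.

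The components $(f_n^{=k})_n$ define an element $\varphi\in\mathcal H$ of norm at most one. By the claim, $\varphi$ is a limit of polynomials in countably many generators. Add these generators to $R$. By Lemma 2, the map $P\mapsto(P(R_n))_n$ extends to an isometry from $L^2(\nu)$ into $\mathcal H$. Its range is closed and contains $\varphi$. Let $F$ be the preimage of $\varphi$. Projecting onto $\mathcal H_{\le D}$ gives
$$
\lim_{\mathcal U}\big\|(f_n-P(R_n))^{\le D}\big\|\le\|F-P\|.
$$
Choose a subsequence along which these limits hold for all $D$ and all $P$ with rational coefficients, together with the countably many limits in Definition 3. ∎

### A.5 Proof of Proposition 3

*Four estimates.* Let $\sigma$ be uniform into $[m]$. Write $O(S)$ for the set of $c\in[m]$ such that $|S\cap h^{-1}(c)|$ is odd. Then $\chi_S\circ\sigma=\chi_S(s)\chi_{O(S)}$. Averaging over the signs gives, for any family $\mathcal A$ of subsets of $[m]$,
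$$
\mathbb E\sum_{A\in\mathcal A}\widehat{u\circ\sigma}(A)^2=\sum_S\hat u(S)^2\,\mathbb P(O(S)\in\mathcal A).
$$
If $S\ne\emptyset$, exposing one element last shows that $\mathbb P(O(S)=\emptyset)\le1/m$. Hence
$$
\mathbb E_\sigma\big(\mathbb E_a\,u(\sigma a)-\mathbb Eu\big)^2\le\|u\|^2/m. \tag{7}
$$
If $u$ is homogeneous of degree $k$, bounding the probability of a collision gives
$$
\mathbb E\big\|u\circ\sigma-(u\circ\sigma)^{=k}\big\|^2\le k^2\|u\|^2/m. \tag{8}
$$

Next let $|S|>D$, and expose all but $D+1$ of its elements. If the odd set so far has at least $2D+2$ elements, then $|O(S)|>D$. Otherwise the same conclusion holds whenever the remaining elements take distinct values outside that set. This fails with probability at most $(D+1)(3D+1)/m$. Thus
$$
\mathbb E\big\|(u^{>D}\circ\sigma)^{\le D}\big\|^2\le(D+1)(3D+1)\|u\|^2/m. \tag{9}
$$

Finally, let $\deg u\le k$. For $B=h^{-1}(c)$, let $u_B$ collect the terms of $u$ with $|S\cap B|$ odd. Then $\operatorname{Inf}_c(u\circ\sigma)=\mathbb E_a\,u_B(\sigma a)^2$. Given $h$, Jensen's inequality and (2) bound the mean square of this quantity by $9^k(\sum_{i\in B}\operatorname{Inf}_i(u))^2$. Summing over $c$ and averaging over $h$ gives
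$$
\mathbb E\sum_c\operatorname{Inf}_c(u\circ\sigma)^2\le9^k\Big(k\|u\|^2\max_i\operatorname{Inf}_i(u)+k^2\|u\|^4/m\Big). \tag{10}
$$

*Choice of substitutions.* Let $(f_n)$ have link $F$ with respect to $R$, and let $\sigma_n$ be uniform into $[m_n]$. Put $R'_{n,\ell}=R_{n,\ell}\circ\sigma_n$ for bits, and $R'_{n,\ell}=(R_{n,\ell}\circ\sigma_n)^{=k}$ for type $k$. For all $\ell$, all $D$, and all $P$ with rational coefficients, the following quantities tend to zero in probability:

- $\|R_{n,\ell}\circ\sigma_n-R'_{n,\ell}\|$, by (8);
- $|\mathbb E_aP(R_n(\sigma_na))-\int P\,d\nu|$, by (7) and Lemma 2;
- $\max_c\operatorname{Inf}_c(R'_{n,\ell})$ when $\ell$ is not a bit, by (10);
- the positive part of $\|(u_n\circ\sigma_n)^{\le D}\|-\|u_n^{\le D}\|$, where $u_n=f_n-P(R_n)$.

For the last item, apply (9) to $u_n$ and (7) to $(u_n^{\le D})^2$, whose norm is bounded by (2).

Enumerate these quantities as $\xi_{n,j}$, and put $\xi_n=\sum_j2^{-j}\min(1,\xi_{n,j})$. Then $\mathbb E\xi_n\to0$, so $\Sigma_n=\{\xi_n\le(\mathbb E\xi_n)^{1/2}\}$ has probability tending to one. For any choice of $\sigma_n\in\Sigma_n$, all the listed quantities tend to zero.

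For such a choice, the first two items and (2) give $\|P(R_n)\circ\sigma_n-P(R'_n)\|\to0$, and the moments of $R'_n$ converge to those of $\nu$. In particular, the new features are asymptotically orthonormal. The third item and Lemma A.1 show that those which are not bits are regular. So $R'$ is a feature system with the same types as $R$. The fourth item gives (4) for $f_n\circ\sigma_n$, $R'$ and $F$. ∎

### A.6 Proof of Proposition 4

Let $g_n\in\mathcal C$ and Boolean $f_n$ have the same link $\Gamma$. Let $R$ be the feature system for $(f_n)$. By Lemma 3, we may fix a Borel version of $\Gamma$ with values in $\{\pm1\}$.

*Step 1: random members of the class.* Fix any $d$, and form $Z$ on $\{\pm1\}^d$ with $\pi$ uniform. Every projection of $g_n$ into $[d]$ belongs to the finite set $\mathcal C_d$. Lemma 3(c) therefore gives
$$
\Gamma(Z(\cdot))\in\mathcal C_d\quad\text{almost surely.} \tag{11}
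$$
This holds for every $d$, and we make no further use of $(g_n)$.

*Step 2: interpolation.* Fix $\eta>0$ and $\theta\in(0,1)$. Choose a polynomial $P$ with $\|\Gamma-P\|\le\eta$, and let $L_0$ be the finite set of coordinates it involves. Given $n$, choose $d$ so that $f_n$ and the $R_{n,\ell}$ with $\ell\in L_0$ depend only on the first $d$ variables, and so that $d$ exceeds the degrees of these features. Define random functions on $\{\pm1\}^d$ by
$$
W_\ell=\begin{cases}
R_{n,\ell},&\ell\in L_0\text{ is a bit},\\
\sqrt{1-\theta^2}\,R_{n,\ell}+\theta Z_\ell,&\ell\in L_0\text{ is not a bit},\\
Z_\ell,&\ell\notin L_0.
\end{cases}
$$

We claim that the law of $W$ is absolutely continuous with respect to that of $Z$. For a bit, $Z_\ell=R_{n,\ell}$ with probability $1/(2d)$. For type $k$, expand
$$
\rho(a,a')^k=\sum_A\lambda_A\chi_A(a)\chi_A(a').
$$
Here $\lambda_A$ is the probability that $A$ is the set of values occurring an odd number of times among $k$ uniform draws from $[d]$. In particular, $\lambda_A>0$ whenever $|A|=k$. Thus $Z_\ell$ has an everywhere positive density on $\operatorname{span}\{\chi_A:\lambda_A>0\}$. This space contains $R_{n,\ell}$, so $W_\ell$ also has a density on it. The coordinates are independent and only finitely many have been changed, which proves the claim.

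By (11), the random function $G=\Gamma(W(\cdot))$ belongs to $\mathcal C$ almost surely.

*Step 3: accuracy.* Take $X$ independent of $Z$. Since $Z(x)\sim\nu$ for every $x$, the vector $Z(X)$ has law $\nu$ and is independent of $X$. On $L_0$, the vector $W(X)$ is therefore obtained from $R_n(X)$ by a fixed Markov kernel $K_\theta$. This kernel keeps the bits and sends each other coordinate $z$ independently to $N(\sqrt{1-\theta^2}z,\theta^2)$.

The kernel preserves the marginal of $\nu$ on $L_0$, and it is continuous in total variation as a function of its starting point. By Lemma 2 and a Skorokhod coupling, the law of $W(X)$ on $L_0$ converges to that marginal in total variation. The remaining coordinates are independent of these and already have the correct law. Hence the law of $W(X)$ converges to $\nu$ in total variation.

Let $\psi$ be $P$ clipped to $[-1,1]$. Since $G\in\mathcal C$,
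$$
2\operatorname{dist}(f_n,\mathcal C)\le\mathbb E|f_n(X)-\psi(R_n(X))|+\mathbb E|\psi(R_n(X))-\psi(W(X))|+\mathbb E|\psi(W(X))-\Gamma(W(X))|.
$$
The first term has limit superior at most $\eta$, by Lemma 3(a). So does the third, by convergence in total variation. The second converges to $\mathbb E|\psi(U)-\psi(U_\theta)|$, where $U$ has the marginal law of $\nu$ on $L_0$ and $U_\theta\sim K_\theta(U,\cdot)$. This tends to zero with $\theta$, because $\psi$ is bounded and continuous. Letting $\theta\to0$ and then $\eta\to0$ gives $\operatorname{dist}(f_n,\mathcal C)\to0$. ∎

## B Proofs of the main theorems

A $q$-query tester in dimension $d'$ is a distribution over finitely many decision trees. List the query points of one tree, with repetitions if necessary, as $x^1,\dots,x^{2^q}$. The *column* of coordinate $j$ is $(x^t_j)_{t\le2^q}$. There are $M=2^{2^q}$ possible columns.

### B.1 Proof of Theorem 1

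**(a) implies (b).** Suppose that $g_n\in\mathcal C$ and Boolean $f_n$ have the same link, but $\operatorname{dist}(f_n,\mathcal C)>\varepsilon$ along a subsequence. Let both depend only on the first $d_n$ variables, and put $d'_n=nd_n^2$. Choose a uniform injection $\tau:[d_n]\to[d'_n]$ and uniform signs $s_i$. Run the $q$-query tester for $\varepsilon$ on
$$
x\mapsto f_n\big((s_ix_{\tau(i)})_i\big)\qquad\text{and}\qquad x\mapsto g_n\big((s_ix_{\tau(i)})_i\big).
$$
By invariance, the first function is more than $\varepsilon$ from $\mathcal C$ and the second belongs to $\mathcal C$. Hence some fixed tree has acceptance probabilities, over $(\tau,s)$, that differ by at least $1/3$.

Identify the possible columns with $[M]$, and let $\pi_n$ be their empirical distribution for this tree. Pass to a subsequence with $\pi_n\to\pi$. Drawing the $\tau(i)$ with replacement changes probabilities by at most $1/n$. After this change, the answers at the query points are the values of $f_n\circ\sigma_n$, respectively $g_n\circ\sigma_n$, at fixed points of $\{\pm1\}^M$, where $\sigma_n$ is $\pi_n$-random.

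The common link has norm one. By Lemma 3(c), both projections converge to the same distribution on a finite set. Their total variation distance therefore tends to zero, a contradiction.

**(b) implies (c).** We first show that any two $[-1,1]$-valued sequences with the same link $F$ satisfy
$$
\operatorname{dist}(f_n,\mathcal C)-\operatorname{dist}(f'_n,\mathcal C)\to0. \tag{12}
$$
Otherwise, after passing to a subsequence and possibly exchanging the two, $\operatorname{dist}(f'_n,\mathcal C)>\operatorname{dist}(f_n,\mathcal C)+\varepsilon$. Let $R,R'$ be their feature systems. Choose $g_n\in\mathcal C$ that attains the infimum for $f_n$ within $1/n$. By Proposition 1, along a further subsequence we can enlarge $R$ so that $(g_n)$ has a link $\Gamma$.

Enlarge $R'$ by features of the same types. Use a variable for a bit, and $n^{-1/2}$ times a sum of $n$ disjoint monomials of degree $k$ for type $k$. At stage $n$, place the first $n$ new features on disjoint sets of variables that avoid the first $n$ old features. The result is a feature system, and $F$ remains a link of both sequences.

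By Lemma 3, some Boolean sequence $(g'_n)$ has link $\Gamma$ with respect to the enlarged $R'$. By (b), $\operatorname{dist}(g'_n,\mathcal C)\to0$. By Lemma 3(b), both $\langle f_n,g_n\rangle$ and $\langle f'_n,g'_n\rangle$ tend to $\langle F,\Gamma\rangle$. Since $|f-g|=1-fg$ for $|f|\le1$ and Boolean $g$,
$$
\operatorname{dist}(f'_n,\mathcal C)\le\tfrac12\big(1-\langle f'_n,g'_n\rangle\big)+o(1)=\operatorname{dist}(f_n,\mathcal C)+o(1).
$$
This contradiction proves (12).

If (c) fails, there are $\varepsilon,\delta>0$, integers $m_n\to\infty$ and functions $f_n$ for which the event in (c) has probability at least $\delta$. By Proposition 1, we may assume that $(f_n)$ has a link. For large $n$, that event meets the set $\Sigma_n$ of Proposition 3. Choosing $\sigma_n$ in the intersection contradicts (12) with $f'_n=f_n\circ\sigma_n$.

Finally, (c) implies (d) through the estimator (3), and (d) implies (a) by estimating the distance within $\varepsilon/3$. ∎

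### B.2 Proof of Theorem 2

The class is stable by Lemma 1 and link-closed by Proposition 4. Theorem 1 gives (a)–(d). If $f\in\mathcal C$, then $f\circ\sigma\in\mathcal C$ for every $\sigma$. By (c), there is an $m$ such that every $f$ with $\operatorname{dist}(f,\mathcal C)>\varepsilon$ satisfies $\operatorname{dist}(f\circ\sigma,\mathcal C)>0$ with probability at least $2/3$. ∎

### B.3 Proof of Theorem 3

Sufficiency follows from Lemma 1 and Theorem 2. For necessity, let $g\in\mathcal C_d$, let $\sigma=(h,s)$ be a substitution into $[m]$, and suppose that $f=g\circ\sigma\notin\mathcal C$. By (ii), $\operatorname{dist}(f,\mathcal C)>\varepsilon$ for some $\varepsilon>0$.

Take a one-sided $q$-query tester for $\varepsilon$ in dimension $d'>2mMd$. Run it on $f_\tau(x)=f(x_{\tau(1)},\dots,x_{\tau(m)})$, where $\tau$ is a uniform injection. It rejects with probability at least $2/3$.

For a given tree, call a column *rare* if fewer than $d$ coordinates have it. The probability that some $\tau(c)$ has a rare column is at most $mMd/d'<1/2$. Hence there are a tree of positive probability and an injection $\tau$ such that the tree rejects $f_\tau$ and no $\tau(c)$ has a rare column.

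Choose distinct coordinates $j_1,\dots,j_d$ such that $j_i$ has the same column as $\tau(h(i))$. The function $g(s_1x_{j_1},\dots,s_dx_{j_d})$ belongs to $\mathcal C$ and agrees with $f_\tau$ at every query point of the tree. It is therefore rejected with positive probability, which contradicts one-sidedness. ∎

## C Proofs for the examples

### C.1 Proof of Proposition 2

Take any $g_n\in\mathcal M$, depending on $t_n$ variables. By passing to subsequences, we may assume that $t_n$ is bounded or tends to infinity. In the first case, $\langle f_n,g_n\rangle\to0$, because the mean and the influences of $f_n$ tend to zero.

In the second case, the normalized weight vectors of $f_n$ and $g_n$ have inner product at most
$$
\frac{\min(2t_n,\ n+t_n,\ 3n)}{\sqrt{5nt_n}}\le\frac3{\sqrt{10}}.
$$
Two jointly Gaussian standard variables with correlation at most $3/\sqrt{10}$ have different signs with probability greater than $0.102$. The bivariate central limit theorem completes the proof. ∎

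### C.2 Proof of Proposition 5

Let $K$ bound the degrees, and let $r_k$ be the number of $j$ with $k_j=k$. We use induction on $(r_K,\dots,r_1)$ in lexicographic order, simultaneously for all definable sets and all $r_0$. If this vector is zero, the class consists of constants. Otherwise, reorder the features so that $k=k_r\ge1$ is the largest degree bound, and write $p'=(p_1,\dots,p_{r-1})$.

By cell decomposition (van den Dries, 1998, Chapter 3), $A$ is a finite union of graphs of definable functions, and of possibly unbounded bands delimited by such graphs, over definable subsets of $\mathbb R^{r-1}$. Extend these functions by zero. Then $A$ is a Boolean combination of finitely many sets of the forms
$$
B\times\mathbb R,\qquad\{(y,t):t>\phi(y)\},\qquad\{(y,t):t<\phi(y)\},
$$
with $B$ and $\phi:\mathbb R^{r-1}\to\mathbb R$ definable. The average sensitivity of a Boolean combination is at most the sum of those of its components. The first form is covered by induction, and the third reduces to the second by changing signs.

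It remains to consider a function $g$ of $m$ variables that equals $1$ exactly when $u=p_r-\phi(p')>0$. Let $\gamma_i=1$ where $D_iu>0$, and $\gamma_i=-1$ elsewhere. Then $\gamma_i$ does not depend on $x_i$, and $|D_ig|=\gamma_iD_ig$. Hence $\operatorname{Inf}_i(g)=\mathbb E[g\,x_i\gamma_i]$. For $i\ne j$,
$$
\mathbb E[x_ix_j\gamma_i\gamma_j]=\mathbb E[D_j\gamma_i\,D_i\gamma_j]\le\tfrac12\{\operatorname{Inf}_j(\gamma_i)+\operatorname{Inf}_i(\gamma_j)\}.
$$
The Cauchy–Schwarz inequality now gives
$$
\operatorname{Inf}(g)^2\le\Big\|\sum_{i\le m}x_i\gamma_i\Big\|^2\le m+\sum_{i\le m}\operatorname{Inf}(\gamma_i). \tag{13}
$$

The condition $\gamma_i=1$ reads
$$
2D_ip_r>\phi(E_ip'+D_ip')-\phi(E_ip'-D_ip').
$$
This is one fixed definable condition on the features $D_ip_r$, $E_ip'$ and $D_ip'$. Their degree bounds are $k-1$, $k_j$ and $\max(k_j-1,0)$, respectively. There is one fewer feature with bound $k$, and none with a larger bound. By induction, $\operatorname{Inf}(\gamma_i)=o(m)$, uniformly in $i$ and in the polynomials. Inequality (13) gives $\operatorname{Inf}(g)=o(m)$ uniformly as well. ∎
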